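\documentclass[preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{Free energy equivalence between mean-field Ising $p$-spin glasses and their dilutions on regular hypergraphs of small codegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Ising spin glasses on a deterministic hypergraph with edges of size at most $p$, independent centered couplings of bounded normalized third moment, and arbitrary external fields.
We prove a variational formula for the free energy when the total variance of the couplings at each spin is bounded and the total variance shared by any two spins (the codegree) tends to zero.
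It follows that asymptotically regular $p$-uniform hypergraphs whose codegrees are negligible compared with their mean degree have the limiting free energy of the mean-field $p$-spin glass, at every temperature and in every uniform field.
The hypergraphs need not be random, symmetric, or expanding.
An example is the random-plaquette gauge model with centered couplings as the dimension tends to infinity.
Conversely, in zero field below the mean-field transition temperature, and for uniformly integrable normalized degrees, asymptotic regularity is also necessary for the equivalence.
\end{abstract}
\maketitle

\section{Introduction}
Much of what is understood about disordered systems comes from mean-field models.
For the fully connected $p$-spin glass, the free energy is given by the Parisi formula~\cite{Parisi,Guerra,Talagrand,Panchenko14}.
In lattice models, error-correcting codes, and constraint satisfaction problems, however, only a vanishing fraction of the possible interactions is present.
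It is therefore a basic problem to decide which dilutions preserve the mean-field free energy.
Three kinds of interaction pattern have been investigated.

The first kind is random dilution.
Building on Refs.~\cite{BG,GT}, Okuyama and Ohzeki~\cite{OO} showed that the mean-field free energy is preserved when the $p$-body interactions are retained independently, with equal probabilities, and the mean degree diverges.
Corresponding results for optimization problems are given in Refs.~\cite{DMS,Sen}.
These proofs average over the hypergraph, which restores the permutation symmetry of the mean-field model.
Large degrees alone are not expected to suffice.
The cavity analysis of Metz and Peron~\cite{MP} predicts a different limit for broad degree distributions, a case left open in Ref.~\cite{OO}.

The second kind consists of a fixed number of large groups of exchangeable spins.
Such multi-species models were first solved under a convexity assumption~\cite{Panchenko15}.
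Following the bounds of Mourrat~\cite{Mourrat} and of Bates and Sohn~\cite{BS}, the nonconvex Ising case was solved by Chen, Issa, and Mourrat in zero field~\cite{CIM} and by Boursier and Mourrat with external fields~\cite{BM}; see also Ref.~\cite{Interp}.

The third kind is a prescribed pattern without exchangeable spins.
Kac models~\cite{FT} can be compared with fully connected blocks, but a high-dimensional lattice cannot.
For two-body interactions this difficulty was recently overcome: the free energy of the Edwards--Anderson model converges to that of the Sherrington--Kirkpatrick (SK) model as the dimension grows.
We refer to Refs.~\cite{EA,ALMP}, which also consider more general graphs and variance profiles, and to the work cited there.
To our knowledge, no such result has been available for general hypergraphs with $p\ge3$.

Here we solve this problem for Ising spins with centered couplings.
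We obtain a variational formula for every hypergraph of bounded weighted degree and small weighted codegree, in arbitrary external fields (Theorem~\ref{thm1}).
We deduce that, in this class, asymptotic regularity implies the free energy equivalence, and that it is also necessary in the zero-field glass phase (Theorem~\ref{thm2}).

The case $p\ge3$ contains an obstacle that is absent for $p=2$.
Let $\tau_i$ be the product of spin $i$ in two replicas, and let $Q_i(\tau)$ be the covariance of the cavity fields at $i$.
For $p=2$, the vector $Q(\tau)$ stays close to a fixed subspace of dimension $o(N)$, because the variance matrix has few large eigenvalues.
For $p\ge3$, there may be no such subspace.
In the plaquette model, for example, $Q(\tau)$ is proportional to $\tau$ whenever $\tau$ is a pure gauge, and a random pure gauge has uncorrelated coordinates.
Our main tool, Lemma~\ref{lem:key}, controls $\tau$ uniformly over any set of $e^{o(N)}$ directions, whether or not that set has a linear structure.
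A second tool, used for the external fields, is the concavity of the one-spin Parisi functional in the \emph{logarithm} of its path.

Several ingredients come from earlier work.
Obtaining overlap concentration at a maximum over hierarchical fields is an idea of Mourrat~\cite{Mourrat}, and a hierarchical concentration estimate is also central to Ref.~\cite{Interp}.
The identity behind Lemma~\ref{lem:key} is of Ghirlanda--Guerra type~\cite{GG}.
Small nets of gradients are familiar from nonlinear large deviations~\cite{CD,BrG}.
Our lower bound follows the Aizenman--Sims--Starr scheme~\cite{ASS} and produces a critical point, as in Ref.~\cite{CM}.
In zero field, concavity in the path itself underlies the formula of Ref.~\cite{CIM}.

Section II introduces the models and states the two theorems, which are proved in Secs.~III and IV.
Section V discusses what remains open.
The properties of the one-spin functional are derived in Appendix A.

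\section{Models and results}
Let $E$ be a family of subsets $e\subset\{1,\dots,N\}$ with $2\le|e|\le p$, carrying weights $w_e>0$.
For Ising spins $S_i=\pm1$ we write $S_A=\prod_{i\in A}S_i$.
The partition function is
\begin{equation}
Z=\Tr\exp\Big(\sum_{e\in E}\sqrt{w_e}\,J_eS_e+\sum_{i=1}^N h_iS_i\Big),
\label{Z}
\end{equation}
where the inverse temperature has been absorbed into $w_e$ and $h_i\in\mathbb{R}$.
The couplings are independent and satisfy
\begin{equation}
\E[J_e]=0,\qquad \E[J_e^2]=1,\qquad \E[|J_e|^3]\le\kappa .
\label{moments}
\end{equation}
The weighted degrees and codegrees are
\begin{equation}
d_i=\sum_{e\ni i}w_e,\qquad d_{ij}=\sum_{e\ni i,j}w_e\quad(i\ne j).
\end{equation}

A \emph{path} is a nonnegative, nondecreasing, right-continuous function on $[0,1)$ with finitely many values.
The symbol $\int$ without limits denotes integration over $[0,1)$.
For a path $q$, let $\zeta(t)$ be the Lebesgue measure of $\{u:q(u)\le t\}$, take $T\ge\sup q$, and solve the Parisi equation
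\begin{equation}
\partial_t\Phi+\tfrac12\big(\partial_\xi^2\Phi+\zeta(t)(\partial_\xi\Phi)^2\big)=0,\qquad \Phi(T,\xi)=\log\cosh\xi .
\label{PDE}
\end{equation}
The one-spin functional
\begin{equation}
\psi_h(q)=\Phi(0,h)-T/2-\log\cosh h
\end{equation}
does not depend on $T$. For a path $y$, we set
\begin{equation}
G_h(y)=\sup_{q>0}\Big\{\psi_h(q)+\frac12\int y\log\frac qy\Big\},
\end{equation}
where $q$ runs over strictly positive paths.
Throughout, an expression $y\log(\cdots)$ is zero where $y=0$.
The order parameter is a family $x=(x_e)_{e\in E}$ of paths with values in $[0,1]$, and we define
\begin{equation}
\cF(x)=\sum_{i}G_{h_i}(y_i)+\frac12\sum_e w_e\int\big(x_e\log x_e+(|e|-1)x_e\big),
\qquad y_i=\sum_{e\ni i}w_ex_e .
\label{F}
\end{equation}

\begin{theorem}\label{thm1}
For every $p\ge2$ and $D,\kappa,\varepsilon>0$, there is $\delta>0$ with the following property.
If Eq.~(\ref{moments}) holds, $\max_i d_i\le D$, and $\max_{i\ne j}d_{ij}\le\delta$, then, for all fields $h_i$,
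\begin{equation}
\Big|\E[\log Z]-\sum_i\log(2\cosh h_i)-\frac12\sum_ew_e-\inf_x\cF(x)\Big|\le\varepsilon N .
\end{equation}
\end{theorem}

We next consider a sequence of $p$-uniform hypergraphs.
Let $z_i$ be the number of edges containing $i$, let $z_{ij}$ be the number containing both $i$ and $j$, and let $z=p|E|/N$ be the mean degree.
The diluted model and its quenched free energy are
\begin{equation}
H=-\sqrt{\frac{p}{2z}}\sum_{e\in E}J_eS_e-h\sum_iS_i,
\qquad f=-\frac1{N\beta}\E[\log\Tr e^{-\beta H}].
\end{equation}
The complete hypergraph gives the mean-field $p$-spin glass.
Its limiting free energy $f_{\rm MF}$ is given by the Parisi formula, which our proof also recovers:
\begin{align}
-\beta f_{\rm MF}&=\log(2\cosh\beta h)+\beta^2/4+\cP(p\beta^2/2,\beta h),\label{Parisi}\\
\cP(c,h)&=\inf_{a}\Big\{\psi_h(ca^{p-1})+\frac{c(p-1)}{2p}\int a^p\Big\}.\label{P}
\end{align}
Here $a$ runs over paths with values in $[0,1]$.
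For $h=0$, the glass phase is the range of $\beta$ in which $-\beta f_{\rm MF}<\log2+\beta^2/4$.

\begin{theorem}\label{thm2}
Fix $p\ge2$, $\beta>0$, $h\in\mathbb{R}$, and $\kappa$.
Assume Eq.~(\ref{moments}), and suppose that $\max_{i\ne j}z_{ij}/z\to0$ along the sequence.

(i) If the hypergraphs are asymptotically regular, that is,
\begin{equation}
\frac1N\sum_i\Big|\frac{z_i}{z}-1\Big|\to0,
\label{regular}
\end{equation}
then $f\to f_{\rm MF}$. The expected ground-state energy per spin also converges to its mean-field value.

(ii) Let $h=0$, let $\beta$ be in the glass phase, and assume the uniform integrability condition
$\lim_{L\to\infty}\limsup N^{-1}\sum_{i:z_i>Lz}z_i/z=0$.
If the left-hand side of Eq.~(\ref{regular}) stays bounded away from zero, then $\liminf f>f_{\rm MF}$.
Thus, in this setting, $f\to f_{\rm MF}$ if and only if Eq.~(\ref{regular}) holds.
\end{theorem}

\begin{remark}
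In the random-plaquette gauge model~\cite{WHP} on $(\mathbb{Z}/L\mathbb{Z})^n$ with $L\ge3$, the spins are the links and the edges are the plaquettes, so that $z_i=2(n-1)$ and $z_{ij}\le1$.
With centered couplings, its free energy therefore converges to that of the mean-field $4$-spin glass as $n\to\infty$, uniformly in $L$.
Similarly, let $-e_p$ be the zero-field mean-field ground-state energy per spin.
On any $z$-regular $p$-uniform hypergraph with codegrees $o(z)$, the expected largest satisfiable fraction of XOR constraints with independent uniform signs is $\frac12+(e_p+o(1))\sqrt{p/(2z)}$.
\end{remark}

\begin{remark}
The codegree condition cannot be replaced by $z\to\infty$.
Take $p=4$, group the spins into pairs, and let the edges be all unions of two pairs.
This regular hypergraph gives an SK model of $N/2$ composite spins, with ground-state energy $-e_2/\sqrt2$ per original spin, whereas $e_4\ge e_2>0$ by Gaussian comparison.
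\end{remark}

\section{Proof of Theorem 1}
The third derivative of $\log Z$ in $J_e$ is bounded by $2w_e^{3/2}$.
Replacing the couplings one at a time by standard Gaussian variables~\cite{CH} therefore changes $\E[\log Z]$ by $O((\kappa+1)\sum_ew_e^{3/2})$.
Since $w_e\le\delta$ and $\sum_ew_e\le DN$, we may assume that the couplings are Gaussian.
We may also discard isolated vertices, because $G_h(0)=0$. With
\begin{equation}
\log\bar Z=\log Z-\sum_i\log(2\cosh h_i)-\frac12\sum_ew_e ,
\end{equation}
we have to compare $\E[\log\bar Z]$ with $\inf\cF$.

We use the following standard facts about Eq.~(\ref{PDE})~\cite{AC,JT}.
The function $m=\partial_\xi\Phi$ is odd and increasing in $\xi$, it satisfies $|m|\le1$, and its spatial derivatives are bounded.
Let $d\Xi_t=\zeta(t)m(t,\Xi_t)dt+dB_t$ with $\Xi_0=h$, where $B$ is a Brownian motion, and put $\Gamma(t)=\E[m(t,\Xi_t)^2]$.
Then $R_h(q)=\Gamma\circ q$ is a path with values in $[0,1]$, and the first variation of $\psi_h$ is
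\begin{equation}
d\psi_h(q)=-\frac12\int R_h(q)(u)\,dq(u)\,du ,
\label{dpsi}
\end{equation}
where $dq(u)$ denotes the variation of the value $q(u)$. Also, $\psi_h(0)=0$.
The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:one}
(a) For every $h$ and every path $q$, with $R=R_h(q)$,
\begin{equation}
G_h(qR)=\psi_h(q)-\frac12\int qR\log R .
\label{Gvalue}
\end{equation}
(b) We have $\psi_h(q)\le2\log2-\frac14\sup_u(1-u)q(u)$.
On paths bounded by $D$, the functional $G_h$ is bounded and uniformly continuous in $L^1$, uniformly in $h$.

(c) The functional $\psi_0$ is concave, and $R_0(\mu q)\ge R_0(q)$ for $\mu>1$.
If $q\le c$ and $c_0>0$, then $R_0(\mu q)-R_0(q)$ is bounded below on $\{q\ge c_0\}$ by a positive constant depending only on $\mu,c,c_0$.
\end{lemma}

\subsection{Hierarchical systems}
Fix an integer $K\ge3$, and put $\eta=1/(K+1)$ and $\zeta_k=k\eta$.
A \emph{hierarchical system} consists of finitely many independent random variables, each with a level in $\{1,\dots,K+1\}$, and a function $\cH$ of them.
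Level $K+1$ consists of the spins $S_i$, with laws $e^{h_iS_i}/(2\cosh h_i)$.
Level $1$ contains occupation variables $\chi_i\in\{0,1\}$, and we put $\sigma_i=\chi_iS_i$.
All other variables are standard Gaussian with levels at most $K$, and $\cH$ is affine in them.
Define
\begin{equation}
X_{K+1}=\cH,\qquad X_{k-1}=\zeta_k^{-1}\log\E_k[e^{\zeta_kX_k}],
\end{equation}
where $\E_k$ integrates the variables of level $k$.
Thus $X_0$ is a number.
Note that even the outermost average has a positive exponent, $\zeta_1=\eta$.

Let $\cA_k$ be the $\sigma$-algebra of the levels up to $k$, and let $\la\cdots\ra$ be the expectation with density
\begin{equation}
\prod_{k=1}^{K+1}e^{\zeta_k(X_k-X_{k-1})}=\exp\Big(\cH-\eta\sum_{k=0}^KX_k\Big).
\end{equation}
The $k$th factor is the conditional density of level $k$.
The derivative of $X_k$ in a parameter, or in a Gaussian variable of level at most $k$, is $\la\partial\cH|\cA_k\ra$.

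For $1\le k\le K$, let $\la\cdots\ra_k$ describe two replicas that share the levels up to $k$ and are conditionally independent given $\cA_k$.
With primes for the second replica, its density is
\begin{equation}
\exp\Big(\cH+\cH'-\eta\sum_{l=k+1}^K(X_l+X_l')-(k+2)\eta X_k-\eta\sum_{l=0}^{k-1}X_l\Big).
\label{two}
\end{equation}
Put $\tau_i=\sigma_i\sigma_i'$, and let $\sigma_A$ and $\tau_A$ be the products over $A$. We define
\begin{equation}
m_A^k=\la\sigma_A|\cA_k\ra,\qquad r_A^k=\la(m_A^k)^2\ra=\la\tau_A\ra_k .
\end{equation}
We identify a nonnegative nondecreasing sequence $(q^k)_{k=1}^K$ with the path equal to $q^k$ on $[\zeta_k,\zeta_{k+1})$ and to $q^0=0$ on $[0,\eta)$, and call it a \emph{grid path}.
Since $m_A^k$ is a martingale in $k$, $r_A$ is a grid path.

A \emph{field on $A$ with grid path $q$} is a term
\begin{equation}
\sum_{k=1}^K\sqrt{q^k-q^{k-1}}\,g^k\sigma_A-\tfrac12q^K\sigma_A^2
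\end{equation}
of $\cH$, where $g^k$ is a Gaussian variable of level $k$ that appears nowhere else.
Integration by parts shows that the derivative of $X_0$ in the increment $q^k-q^{k-1}$ is $-\frac\eta2\sum_{l=k}^Kr_A^l$.
By continuity, this is also the one-sided derivative at a zero increment. Equivalently,
\begin{equation}
\partial X_0/\partial q^k=-\tfrac\eta2\,r_A^k .
\label{dX}
\end{equation}
A \emph{coupling of variance $w$} is a field with $q^1=\dots=q^K=w$.
For a single occupied spin $i$ in a field with grid path $q$, the Cole--Hopf transformation gives $X_0=\psi_{h_i}(q)$, and $r_i=R_{h_i}(q)$ on $[\eta,1)$.

\begin{lemma}\label{lem:stab}
Let $\Delta_l$ be the change of $X_l$ when $\cH$ is replaced by $\cH+U$. Then
\begin{equation}
\la U|\cA_l\ra\le\eta^{-1}\log\la e^{\eta U}|\cA_l\ra\le\Delta_l\le\log\la e^U|\cA_l\ra .
\label{Delta}
\end{equation}
Suppose that $U=\sum_\alpha g_\alpha\phi_\alpha(\chi,S)-\phi(\chi,S)$, where the Gaussian variables $g_\alpha$ do not appear in $\cH$, $\sum_\alpha\phi_\alpha^2\le v$, and $0\le\phi\le v/2$.
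Then $|\Delta_0|\le v/2$, and every function $F$ of $(\chi,S,S')$ satisfies
\begin{equation}
|\la F\ra_k^{\rm new}-\la F\ra_k|\le(e^{36v}-1)^{1/2}\la F^2\ra_k^{1/2}.
\label{stab}
\end{equation}
\end{lemma}
\begin{proof}
We have $\Delta_{K+1}=U$ and $\Delta_{l-1}=\zeta_l^{-1}\log\la e^{\zeta_l\Delta_l}|\cA_{l-1}\ra$.
Since $\eta\le\zeta_l\le1$, Jensen's inequality and induction give Eq.~(\ref{Delta}), and hence the bound on $\Delta_0$.

Let $M$ be the ratio of the new density (\ref{two}) to the old one.
By Eq.~(\ref{Delta}), $\log M$ is at most a combination of $U$, $U'$, and conditional expectations of $-U$ and $-U'$, with nonnegative coefficients of sum $4$.
Convexity gives $\la M^2\ra_k\le\max_\pm\la e^{\pm8U}\ra\le e^{36v}$.
As $\la M\ra_k=1$, Eq.~(\ref{stab}) follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Concentration of the overlap in many directions}
Given a hierarchical system, we add to $\cH$ the perturbation
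\begin{equation}
\lambda\cdot W=\sum_{j=1}^N\sum_{l=1}^K\lambda_j^lW_j^l,\qquad W_j^l=g_j^l\sigma_j,
\label{pert}
\end{equation}
where $g_j^l$ is a new Gaussian variable of level $l$.
By Eq.~(\ref{Delta}), $0\le X_0(\lambda)-X_0(0)\le|\lambda|^2/2$.
Thus $X_0(\lambda)-|\lambda-\eta\mathbf 1|^2$ attains its maximum on $\mathbb{R}^{NK}$, where $\mathbf 1=(1,\dots,1)$, and
\begin{equation}
X_0(0)\le\max_\lambda\{X_0(\lambda)-|\lambda-\eta\mathbf 1|^2\}\le X_0(0)+\eta N .
\label{cost}
\end{equation}
We call the perturbed system \emph{tuned} if $\lambda$ is a global maximizer.
In that case $\la W\ra=2(\lambda-\eta\mathbf 1)$.
Integration by parts gives $\la W_j^l\ra=\lambda_j^l(\la\sigma_j^2\ra-\eta\sum_{k=l}^Kr_j^k)$, and the last factor lies in $[0,1]$. Therefore
\begin{equation}
\eta\le\lambda_j^l\le2\eta .
\label{lambda}
\end{equation}

\begin{lemma}\label{lem:key}
Let $\cT\subset[-1,1]^N$ be finite and nonempty, and put $\varphi(b)=\max_{t\in\cT}t\cdot b$.
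In a tuned system, with $r^k=(r_j^k)_{j\le N}$,
\begin{equation}
\eta\sum_{k=1}^K\la\varphi(\tau-r^k)\ra_k\le6\sqrt\eta\,N+3\eta^{-7/2}\sqrt{N\log|\cT|}.
\end{equation}
\end{lemma}
\begin{proof}
For every $a\in\mathbb{R}^{NK}$, Eq.~(\ref{Delta}) and global maximality give
\begin{equation*}
\eta^{-1}\log\la e^{\eta a\cdot W}\ra\le X_0(\lambda+a)-X_0(\lambda)\le a\cdot\la W\ra+|a|^2 .
\end{equation*}
Hence $W$ is sub-Gaussian in every direction:
\begin{equation}
\log\la e^{a\cdot(W-\la W\ra)}\ra\le|a|^2/\eta .
\label{subG}
\end{equation}
Fix $2\le k\le K-1$. In the first replica, put $Y_j^l=W_j^l/\lambda_j^l$ and
\begin{equation*}
V_j=(Y_j^k-Y_j^{k+1})-(k+2)(Y_j^{k-1}-Y_j^k).
\end{equation*}
By Eq.~(\ref{lambda}), for each $t\in\cT$ we have $t\cdot V=a\cdot W$ with $|a|^2\le12N/\eta^4$.
The usual bound on the maximum of sub-Gaussian variables yields
\begin{equation}
\la\varphi(V-\la V\ra)\ra\le7\eta^{-5/2}\sqrt{N\log|\cT|}.
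\label{maxV}
\end{equation}

For a function $F$ of $\tau$, integration by parts against the density (\ref{two}) gives
\begin{align*}
\la F\,(Y_j^k-Y_j^{k+1})\ra_k&=\Big\la F\,\Big(\tau_j-\eta\sum_{l=k+1}^K\sigma_j(m_j^l)'-(k+2)\eta\,\sigma_jm_j^k\Big)\Big\ra_k,\\
\la F\,(Y_j^{k-1}-Y_j^k)\ra_k&=-\eta\la F\,\sigma_jm_j^{k-1}\ra_k .
\end{align*}
Combining these identities and centering $F$, we obtain, for covariances under $\la\cdots\ra_k$,
\begin{align}
\mathrm{Cov}(F,\tau_j)-\eta\sum_{l=k+1}^K\mathrm{Cov}\big(F,\sigma_j(m_j^l)'\big)
={}&\mathrm{Cov}(F,V_j)\nonumber\\
&+(k+2)\eta\,\mathrm{Cov}\big(F,\sigma_j(m_j^k-m_j^{k-1})\big).
\label{GG}
\end{align}
Let $t(\tau)\in\cT$ attain the maximum in $\varphi(\tau-r^k)$.
We take $F=t_j(\tau)$ and sum over $j$.

The first term becomes $\la\varphi(\tau-r^k)\ra_k$.
The vector $(\sigma_j(m_j^l)')_j$ is the conditional expectation of $\tau$ given the whole first replica and the levels up to $l$ of the second.
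Since $\varphi$ is convex, Jensen's inequality gives
\begin{equation*}
\sum_j\mathrm{Cov}\big(t_j,\sigma_j(m_j^l)'\big)
\le\big\la\varphi\big((\sigma_j(m_j^l)'-r_j^k)_j\big)\big\ra_k\le\la\varphi(\tau-r^k)\ra_k .
\end{equation*}
The sum of $\mathrm{Cov}(t_j,V_j)$ is bounded by Eq.~(\ref{maxV}).
The last covariance in Eq.~(\ref{GG}) is at most $\la(m_j^k-m_j^{k-1})^2\ra^{1/2}=(r_j^k-r_j^{k-1})^{1/2}$.
As $1-\eta(K-k)=(k+1)\eta$, we conclude that
\begin{equation*}
\la\varphi(\tau-r^k)\ra_k\le2\sum_j(r_j^k-r_j^{k-1})^{1/2}+3\eta^{-7/2}\sqrt{N\log|\cT|}.
\end{equation*}
Finally, $\sum_k(r_j^k-r_j^{k-1})^{1/2}\le\sqrt K$, and for $k=1$ and $k=K$ we use $\varphi(\tau-r^k)\le2N$.
\end{proof}

The small codegree is used in the following step.

\begin{lemma}\label{lem:fact}
Let $|c_e|\le w_e$ and $Q_i(b)=\sum_{e\ni i}c_e\prod_{j\in e\setminus i}b_j$.
There are $\delta_0(\eta,p)>0$ and $C=C(p,D)$ such that, if $\delta\le\delta_0$, every tuned system satisfies
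\begin{align}
\eta\sum_{k=1}^K\sum_i\la|Q_i(\tau)-Q_i(r^k)|\ra_k&\le C\sqrt\eta\,N,\label{Qconc}\\
\Big|\sum_ec_e\int\Big(r_e-\prod_{j\in e}r_j\Big)\Big|&\le C\sqrt\eta\,N.\label{fact}
\end{align}
\end{lemma}
\begin{proof}
For $a,b\in[-1,1]^N$, the gradient in $b$ of $\sum_ia_iQ_i(b)$ has coordinates
\begin{equation*}
I_j(a,b)=\sum_{e\ni j}c_e\sum_{i\in e\setminus j}a_i\prod_{l\in e\setminus\{i,j\}}b_l\ \in[-pD,pD].
\end{equation*}
Choosing the $a_i$ to be signs and applying the mean value theorem, we get
\begin{equation}
\sum_i|Q_i(\tau)-Q_i(r^k)|\le\sup_{a,b}I(a,b)\cdot(\tau-r^k).
\label{mvt}
\end{equation}

We approximate the vectors $I(a,b)$ by sampling. Let $\theta=\delta^{1/(4p)}<1$.
Independently replace each coordinate $s$ of $(a,b)$ by $\mathrm{sgn}(s)/\theta$ with probability $\theta|s|$, and by $0$ otherwise.
The resulting $I_j(\hat a,\hat b)$ has mean $I_j(a,b)$.
Its term indexed by $e$ is bounded by $p\theta^{-p}w_e$.
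The terms of $e$ and $e'$ are independent unless these edges share a vertex other than $j$, and the sum of $w_ew_{e'}$ over such pairs is at most $pD\delta$.
Thus the variance of $I_j(\hat a,\hat b)$ is at most $p^3D\delta\theta^{-2p}=p^3D\delta^{1/2}$.

By Markov's inequality, some realization $(\hat a,\hat b)$ has at most $6\theta N$ nonzero coordinates and satisfies
$\sum_j|I_j(\hat a,\hat b)-I_j(a,b)|\le3N(p^3D)^{1/2}\delta^{1/4}$.
The number of vectors in $\{0,\pm1/\theta\}^{2N}$ with at most $6\theta N$ nonzero coordinates is at most $\theta^{-6\theta N}(1+2\theta)^{2N}$.
We take their images under $I$, truncate each coordinate to $[-pD,pD]$, and divide by $pD$.
This gives a set $\cT$ with $\log|\cT|\le N(6\theta\log(1/\theta)+4\theta)$ for which Eq.~(\ref{mvt}) is at most
\begin{equation*}
pD\,\varphi(\tau-r^k)+6N(p^3D)^{1/2}\delta^{1/4}.
\end{equation*}
Lemma~\ref{lem:key} now proves Eq.~(\ref{Qconc}) for small $\delta$.
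If $Q_i$ is formed with the coefficients $c_e/|e|$, then
$\sum_ec_e(r_e^k-\prod_{j\in e}r_j^k)=\sum_i\la\tau_i(Q_i(\tau)-Q_i(r^k))\ra_k$.
This proves Eq.~(\ref{fact}).
\end{proof}

From now on, $\delta\le\delta_0(\eta,p)$.
We write $o_\eta(N)$ for a quantity whose ratio to $N$ tends to zero as $\eta\to0$, uniformly in $N$, the hypergraph, the fields, and the other variables.
The rate may depend on $p$, $D$, and the constant $\rho_0$ introduced in Sec.~III\,D.

\subsection{Upper bound}
Fix $x$. Replacing $x_e$ by the grid path with values $\max(x_e(\zeta_k),\eta)$ changes it by $O(\eta)$ in $L^1$, and hence changes $\cF$ by $o_\eta(N)$ by Lemma~\ref{lem:one}(b).
We may therefore assume that the $x_e$ and $y_i$ are grid paths that are positive on $[\eta,1)$.
All integrals in this subsection are over that interval.

For $0\le t<1$, consider the system with all $\chi_i=1$, couplings of variance $tw_e$, a field with grid path $q_i$ on each site, and the perturbation (\ref{pert}). Define
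\begin{equation}
A(t)=\max_{q,\lambda}\Big\{X_0(t,q,\lambda)-|\lambda-\eta\mathbf 1|^2+\frac{1-t}2\sum_i\int y_i\log q_i\Big\}.
\end{equation}
By Eqs.~(\ref{dX}) and (\ref{Delta}), $X_0(t,q,\lambda)\le\sum_i\psi_{h_i}(q_i)+|\lambda|^2/2$.
By Lemma~\ref{lem:one}(b), the maximum is therefore attained, and, locally in $t$, the maximizers stay in a compact set on which all $q_i^1>0$.
Thus $A$ is locally Lipschitz. For almost every $t$ and any maximizer,
\begin{equation}
A'(t)=-\frac12\sum_ew_e\int r_e-\frac12\sum_i\int y_i\log q_i .
\label{Aprime}
\end{equation}
The system at a maximizer is tuned, so $r_e$ may be replaced by $\prod_{j\in e}r_j$ at a cost $o_\eta(N)$.

Put $b_i=(1-t)y_i/q_i$. We claim that
\begin{equation}
\int\prod_{j\in e}r_j\ge\int\prod_{j\in e}b_j .
\label{order}
\end{equation}
Fix a site and omit its index.
Optimality in the increment $q^k-q^{k-1}$ gives $\sum_{l\ge k}(b^l-r^l)\le0$, with equality if $q^k>q^{k-1}$.
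For $k\ge2$, in the latter case, comparison with the neighboring sums yields $b^{k-1}\le r^{k-1}\le r^k\le b^k$.
If $q^k=q^{k-1}$, then $b^{k-1}\le b^k$ because $y$ is nondecreasing.
Hence $b$ is a grid path.
Summation by parts gives $\int Fb\le\int Fr$ for every grid path $F$.
Replacing the factors one at a time proves Eq.~(\ref{order}).

We have $\sum_iy_i\log b_i=\sum_ew_ex_e\log\prod_{j\in e}b_j$, and $x\log s-s\le x\log x-x$ for $s>0$.
Equation (\ref{Aprime}) therefore implies
\begin{equation}
A'(t)\le\frac12\sum_ew_e\int(x_e\log x_e-x_e)-\frac12\sum_i\int y_i\log\big((1-t)y_i\big)+o_\eta(N).
\label{Abound}
\end{equation}
By Eq.~(\ref{cost}), $A(0)\le\sum_i(G_{h_i}(y_i)+\frac12\int y_i\log y_i)+\eta N$.
The choice $q_i^k=1-t$ gives
\begin{equation*}
\liminf_{t\to1}A(t)\ge X_0(1,0,0)=\eta^{-1}\log\E[\bar Z^\eta]\ge\E[\log\bar Z].
\end{equation*}
We integrate Eq.~(\ref{Abound}), using $-\int_0^1\log(1-t)dt=1$ and $\sum_iy_i=\sum_e|e|w_ex_e$. The result is
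\begin{equation}
\E[\log\bar Z]\le\cF(x)+o_\eta(N).
\label{upper}
\end{equation}

\subsection{Lower bound}
We switch the sites on at random.
For $0<\rho\le1$, let $\chi_i=1$ with probability $\rho$.
Let $\cH$ consist of couplings of variance $w_e^\rho=\rho^{1-|e|}w_e$ and the perturbation (\ref{pert}), and put
\begin{equation}
L(\rho)=\max_\lambda\{X_0(\rho,\lambda)-|\lambda-\eta\mathbf 1|^2\}.
\end{equation}
Jensen's inequality gives $L(\rho)\ge-\frac\rho2\sum_ew_e$.
Equation (\ref{cost}) and Gaussian concentration give
\begin{equation}
L(1)\le\eta^{-1}\log\E[\bar Z^\eta]+\eta N\le\E[\log\bar Z]+\frac\eta2\sum_ew_e+\eta N .
\label{L1}
\end{equation}
The function $L$ is locally Lipschitz on $(0,1]$, and $L'(\rho)=\partial_\rho X_0$ at a tuned $\lambda$ for almost every $\rho$.
We fix such a pair $(\rho,\lambda)$.

Let $B_i$ be the difference between the values of $X_0$ with $\chi_i$ fixed to $1$ and to $0$, at this same $\lambda$.
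By Lemma~\ref{lem:stab} and Eq.~(\ref{lambda}), $|B_i|\le D\rho^{1-p}/2+2\eta$.
Since $\chi_i$ has level $1$,
\begin{equation}
\la\chi_i\ra=\frac{\rho e^{\eta B_i}}{1-\rho+\rho e^{\eta B_i}},
\label{chi}
\end{equation}
and conditioning $\la\cdots\ra_k$ on $\chi_i$ gives the two-replica measure of the system with $\chi_i$ fixed.
Differentiating both the law of $\chi$ and the variances, we find
\begin{equation}
L'(\rho)=\sum_i\frac{e^{\eta B_i}-1}{\eta(1-\rho+\rho e^{\eta B_i})}+\frac12\sum_e(|e|-1)w_e\rho^{-|e|}\int r_e .
\label{Lprime}
\end{equation}
In particular, $L'(\rho)\ge-C_0N$ for $\rho\ge1/2$, where $C_0$ depends only on $p$ and $D$.

Fix $0<\rho_0<1/2$, and let $\rho_0\le\rho\le1-\rho_0$.
Constants $C$ may now depend on $p,D,\rho_0$, but not on $\eta$.
Form $Q_i$ with $c_e=w_e^\rho$, and define the grid path $q_i$ and the error $\epsilon_i$ by
\begin{equation}
q_i^k=Q_i(r^k)=\sum_{e\ni i}w_e\prod_{j\in e\setminus i}\frac{r_j^k}\rho,
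\qquad\epsilon_i=\eta\sum_{k=1}^K\la|Q_i(\tau)-q_i^k|\ra_k .
\end{equation}
Lemma~\ref{lem:fact}, applied to $\rho_0^{p-1}w_e^\rho$, gives $\sum_i\epsilon_i\le C\sqrt\eta N$.

\begin{lemma}\label{lem:cav}
With $b_i=R_{h_i}(q_i)$,
\begin{equation}
|B_i-\psi_{h_i}(q_i)|+\int|r_i/\rho-b_i|\le C(\epsilon_i^{1/12}+\sqrt\eta).
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~(\ref{chi}), the event $\chi_i=0$ has probability at least $1/C$.
The quantity defining $\epsilon_i$, with the same numbers $q_i^k$, is therefore at most $C\epsilon_i$ in the system with $\chi_i=0$, which we call the vacant system.

Fix $1\le k\le K$ and $t,v\in[0,1]$.
Set $\chi_i=1$ and omit the perturbation at $i$.
Give each edge $e\ni i$ the variance $tw_e^\rho$, and put on $i$ a field with grid path $(1-t)q_i+v1_{[\zeta_k,1)}$.
Let $\Lambda(t,v)$ be the value of $X_0$ for this system minus its value for the vacant system.
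At $t=0$ the spin $i$ is decoupled, so that $\Lambda(0,v)=\psi_{h_i}(q_i+v1_{[\zeta_k,1)})$.
By Eq.~(\ref{dX}),
\begin{equation*}
\partial_t\Lambda=-\frac\eta2\sum_{l=1}^K\la\tau_i(Q_i(\tau)-q_i^l)\ra_l^{t,v}.
\end{equation*}
This system is obtained from the vacant one by adding a term of variance at most $C$.
The function $Q_i(\tau)-q_i^l$ is bounded by $C$ and does not involve the site $i$.
Applying Eq.~(\ref{stab}) to its absolute value gives $|\partial_t\Lambda|\le C\sqrt{\epsilon_i}$. Hence
\begin{equation}
|\Lambda(1,v)-\Lambda(0,v)|\le C\sqrt{\epsilon_i}.
\label{cav}
\end{equation}

Let $\tilde r$ be the path $r_i$ of the system with $(t,v)=(1,0)$.
Equations (\ref{dX}) and (\ref{stab}) give $|\partial_v\Lambda(t,v)-\partial_v\Lambda(t,0)|\le C\sqrt v$.
Taking difference quotients in Eq.~(\ref{cav}), we obtain
\begin{equation*}
\Big|\int_{\zeta_k}^1(\tilde r-b_i)\Big|\le C\inf_{0<v\le1}\big(\sqrt{\epsilon_i}/v+\sqrt v\big)\le C\epsilon_i^{1/6}.
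\end{equation*}
Both $\tilde r$ and $b_i$ are nondecreasing with values in $[0,1]$, and both are constant on the grid intervals.
Summation by parts gives
\begin{equation*}
\int_\eta^1(\tilde r-b_i)^2\le2\max_k\Big|\int_{\zeta_k}^1(\tilde r-b_i)\Big|\le C\epsilon_i^{1/6}.
\end{equation*}
Finally, the perturbation at $i$ has variance at most $4\eta$.
Restoring it and using Lemma~\ref{lem:stab}, we get $|B_i-\Lambda(1,0)|\le2\eta$ and $r_i=\la\chi_i\ra(\tilde r+O(\sqrt\eta))$.
Since $\la\chi_i\ra=\rho+O(\eta)$, the lemma follows.
\end{proof}

We use the trial order parameter $x_e=\prod_{j\in e}b_j$.
Equations (\ref{Lprime}) and (\ref{fact}) and Lemma~\ref{lem:cav} give
\begin{equation}
L'(\rho)=\sum_i\psi_{h_i}(q_i)+\frac12\sum_e(|e|-1)w_e\int x_e+o_\eta(N).
\label{crit}
\end{equation}
For this choice, $y_i=\hat q_ib_i$ with $\hat q_i=\sum_{e\ni i}w_e\prod_{j\in e\setminus i}b_j$.
Because the degrees are bounded, Lemma~\ref{lem:cav} implies $\sum_i\int|\hat q_i-q_i|=o_\eta(N)$.
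By Lemma~\ref{lem:one}(a),(b) and the boundedness of $b\log b$,
\begin{equation*}
\sum_iG_{h_i}(y_i)=\sum_i\psi_{h_i}(q_i)-\frac12\sum_i\int y_i\log b_i+o_\eta(N).
\end{equation*}
Since $\sum_iy_i\log b_i=\sum_ew_ex_e\log x_e$, Eq.~(\ref{crit}) becomes
\begin{equation*}
L'(\rho)=\cF(x)+o_\eta(N)\ge\inf\cF+o_\eta(N).
\end{equation*}
We integrate $L'$ over $[\rho_0,1]$ and use Eq.~(\ref{L1}).
As $\inf\cF\le\cF(0)=0$, this gives
\begin{equation}
\E[\log\bar Z]\ge\inf\cF-(C_0+D)\rho_0N+o_\eta(N).
\label{lower}
\end{equation}
We choose $\rho_0$, then $\eta$, and then $\delta$ sufficiently small.
Equations (\ref{upper}) and (\ref{lower}) prove Theorem~\ref{thm1}.

\section{Proof of Theorem 2}
Put $c=p\beta^2/2$. The model is Eq.~(\ref{Z}) with $w_e=c/z$, $d_i=cz_i/z$, and $\sum_ew_e=Nc/p$.
In this section we write $h$ for $\beta h$.
The codegree assumption forces $z\to\infty$, so we may again take Gaussian couplings.

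Delete all edges that contain a vertex with $d_i>D$.
The deleted weight is at most $\omega=\sum_{i:d_i>D}d_i$.
This changes $\E[\log Z]$ by at most $\omega/2$, and it lowers the degrees by at most $p\omega$ in total.
Theorem~\ref{thm1} applies to the remaining hypergraph.

We also need nearly optimal stationary paths for Eq.~(\ref{P}).
Given $\varepsilon>0$, choose a finite partition of $[0,1)$ into intervals such that the minimum in Eq.~(\ref{P}) over paths constant on these intervals is at most $\cP(c,h)+\varepsilon$.
Let $a$ be a minimizer and $q=ca^{p-1}$.
By Eq.~(\ref{dpsi}), the gradient of the functional in the variable $q$ is $(a-R_h(q))/2$, which is constant on each level set of $q$.
Varying the value of $q$ on one level set shows that this gradient vanishes where $0<a<1$, is nonnegative where $a=0$, and is nonpositive where $a=1$.
Since $0\le R_h\le1$, in all cases
\begin{equation}
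R_h(q)=a .
\label{stationary}
\end{equation}

\subsection{Case where the hypergraphs are asymptotically regular}
With $D=2c$, Eq.~(\ref{regular}) gives $\omega=o(N)$.
We may thus assume $d_i\le D$ and $\sum_i|d_i-c|=o(N)$.

For the upper bound, take $x_e=a^p$, so that $y_i=d_ia^p$.
Equations (\ref{Gvalue}) and (\ref{stationary}) give $G_h(ca^p)=\psi_h(q)-\frac c2\int a^p\log a$.
By the continuity of $G_h$,
\begin{equation*}
\cF(x)=N\Big(\psi_h(q)+\frac{c(p-1)}{2p}\int a^p\Big)+o(N)\le N(\cP(c,h)+\varepsilon)+o(N).
\end{equation*}

For the lower bound, take any $x$, and put $a_i=(y_i/d_i)^{1/p}$ when $d_i>0$.
Testing $G_h$ with positive paths that decrease to $d_ia_i^{p-1}$ gives
$G_h(y_i)\ge\psi_h(d_ia_i^{p-1})-\frac12\int y_i\log a_i$.
Jensen's inequality gives $\sum_{e\ni i}w_ex_e\log x_e\ge p\,y_i\log a_i$.
We divide each edge term of Eq.~(\ref{F}) equally among its $p$ vertices.
The logarithms cancel, and
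\begin{equation*}
\cF(x)\ge\sum_i\cP(d_i,h)\ge N\cP(c,h)-\frac12\sum_i|d_i-c| ,
\end{equation*}
where the last step uses Eq.~(\ref{dpsi}).

Hence $\inf\cF/N\to\cP(c,h)$, and Theorem~\ref{thm1} gives $f\to f_{\rm MF}$.
The expected ground-state energy per spin differs from $f$ by at most $\beta^{-1}\log2$, so it converges as well.
This proves part (i).

\subsection{Case where the degrees are heterogeneous}
Now $h=0$ and $\cP(c,0)<0$.
The numbers $z_i/z$ have mean one, are uniformly integrable, and stay away from one in $L^1$.
Hence there is $\alpha>0$ such that, eventually, at least $2\alpha N$ vertices have $z_i/z\ge1+3\alpha$.
Moreover, $\limsup\omega/N\to0$ as $D\to\infty$.
For every large $D$, the set $\mathcal V=\{i:d_i\ge(1+2\alpha)c\}$ in the remaining hypergraph therefore eventually has at least $\alpha N$ elements.

Put $q_i=(1+\alpha)q$ on $\mathcal V$ and $q_i=q$ elsewhere.
Let $b_i=R_0(q_i)$ and $x_e=\prod_{j\in e}b_j$.
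By Lemma~\ref{lem:one}(c), $\psi_0(q')\le\psi_0(q_i)-\frac12\int b_i(q'-q_i)$ for every path $q'$.
Inserting this in the definition of $G_0$ and maximizing pointwise in $q'$ gives
\begin{equation*}
G_0(y_i)\le\psi_0(q_i)+\frac12\int q_ib_i-\frac12\int y_i(1+\log b_i).
\end{equation*}
Consequently,
\begin{equation}
\cF(x)\le\sum_i\Big(\psi_0(q_i)+\frac12\int q_ib_i\Big)-\frac12\sum_ew_e\int x_e .
\label{Hopf}
\end{equation}
Let $\Delta=R_0((1+\alpha)q)-a\ge0$.
By concavity and Eq.~(\ref{stationary}), the term of a vertex $i\in\mathcal V$ is at most $\psi_0(q)+\frac12\int qa+\frac{1+\alpha}2\int q\Delta$.
On the other hand, $x_e\ge a^p+|e\cap\mathcal V|\,a^{p-1}\Delta$, so that
\begin{equation*}
\sum_ew_e\int x_e\ge\sum_ew_e\int a^p+(1+2\alpha)|\mathcal V|\int q\Delta .
\end{equation*}
Since $\sum_ew_e\le Nc/p$ and $a\le1$, Eq.~(\ref{Hopf}) yields
\begin{equation}
\frac1N\Big(\frac12\sum_ew_e+\cF(x)\Big)\le\frac{\beta^2}4+\cP(c,0)+\varepsilon-\frac{\alpha^2}2\int q\Delta .
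\label{gap}
\end{equation}

Put $c_0=-\cP(c,0)/2$ and take $\varepsilon\le c_0$.
Then $-\frac12\int q\le\psi_0(q)\le-c_0$.
As $q\le c$, it follows that $q\ge c_0$ on a set of measure at least $c_0/c$.
By Lemma~\ref{lem:one}(c), $\int q\Delta$ is bounded below by a positive constant independent of $\varepsilon$ and $D$.
We apply Theorem~\ref{thm1}, and then let $\varepsilon\to0$ and $D\to\infty$ in Eq.~(\ref{gap}).
This gives $\liminf f>f_{\rm MF}$.
The last assertion of part (ii) follows by passing to a subsequence and using part (i).

\section{Discussions}
For Ising spins and centered couplings, the equivalence found in Ref.~\cite{OO} does not depend on the randomness of the dilution.
Small codegrees and nearly equal degrees are enough, even in the presence of short cycles, poor expansion, or a local gauge symmetry.
Theorem~\ref{thm2}(ii) also confirms, for the zero-field glass phase, the nonuniversality predicted in Ref.~\cite{MP}.
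If $z_i/z$ has a limiting exponential distribution of mean one and the codegrees are $o(z)$, the free energy stays strictly above the mean-field value, however the edges are arranged.

Two features of Ref.~\cite{OO} are not covered here.
We do not treat general discrete spins, because the proof of Lemma~\ref{lem:one} relies on properties of the function $\tanh$.
Nor do we allow a ferromagnetic mean of the couplings.
Such a mean generates self-consistent local fields, and we have not shown that homogeneous fields are optimal on every regular hypergraph.
The optimal dependence of the error in Theorem~\ref{thm1} on $\delta$ is also left open.

\appendix
\section{Proof of Lemma \ref{lem:one}}
The monotonicity in $\zeta$ derived below goes back to Panchenko~\cite{Panchenko05}, and the concavity of $\psi_0$ is known from Ref.~\cite{CIM}.
We include their proofs because the same estimates give the concavity in $\log q$ for all $h$.

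\emph{Shape estimates.}
Put $b=\zeta m$ and $\cL=\partial_t+\frac12\partial_\xi^2+b\partial_\xi$.
Then $\cL m=0$ and $(\cL+3b_\xi)m_{\xi\xi}=0$.
The function $m_{\xi\xi}$ is odd, and it is nonpositive for $\xi\ge0$ at time $T$.
The maximum principle on the half-line gives $m_{\xi\xi}\le0$ for $\xi\ge0$ at all times.
In particular, $\xi m_\xi\le m$ there.

Fix $s\le T$, and let $\gamma$ solve $\cL\gamma=0$ on $[0,s]$ with $\gamma(s,\xi)=m(s,\xi)^2$.
Then $\gamma$ is even and nonnegative, and $\Gamma(s)=\gamma(0,h)$.
Since $(\cL+b_\xi)\gamma_\xi=0$, the same maximum principle gives $\gamma_\xi\ge0$ for $\xi\ge0$.
The function $v=2\gamma-\xi\gamma_\xi$ satisfies
\begin{equation*}
\cL v-\frac{v_\xi}\xi=-\frac{\gamma_\xi}\xi-(b-\xi b_\xi)\gamma_\xi\le0\qquad(\xi>0).
\end{equation*}
It grows at most linearly, and it is nonnegative at $\xi=0$ and at $t=s$.
For any $\epsilon>0$, the strict supersolution $v+\epsilon e^{2(s-t)}(1+\xi^2)$ cannot have a negative minimum.
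Thus $v\ge0$, so $\gamma/\xi^2$ is nonincreasing for $\xi>0$, and
\begin{equation}
\gamma(0,h/\sqrt\mu)\ge\gamma(0,h)/\mu\qquad(\mu\ge1).
\label{elastic}
\end{equation}

\emph{Comparison.}
Let $\tilde\zeta\ge\zeta$ be a bounded step function, and let $\mu\ge1$.
Let $\tilde m$ solve $\tilde m_t+\frac12\tilde m_{\xi\xi}+\tilde\zeta\tilde m\tilde m_\xi=0$ with $\tilde m(T,\xi)=\tanh(\sqrt\mu\,\xi)$.
Denote by $\tilde b=\tilde\zeta\tilde m$, $\tilde\cL$, and $\tilde\Xi$ the corresponding drift, operator, and diffusion.
The odd function $V=\tilde m-m$ satisfies
\begin{equation}
\tilde\cL V+\tilde\zeta m_\xi V=-(\tilde\zeta-\zeta)mm_\xi\le0\qquad(\xi\ge0).
\label{V}
\end{equation}
Hence $V\ge0$ for $\xi\ge0$, and $(\tilde b-b)\gamma_\xi\ge0$ on the whole line.
It follows that $\gamma(t,\tilde\Xi_t)$ is a submartingale.
As $\tilde m^2\ge m^2+V^2$,
\begin{equation}
\E[\tilde m(s,\tilde\Xi_s)^2]\ge\gamma(0,\tilde\Xi_0)+\E[V(s,\tilde\Xi_s)^2].
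\label{compare}
\end{equation}
With $\mu=1$ and $\tilde\Xi_0=h$, this shows that $\Gamma(s)$ is nondecreasing in $\zeta$.

Next, rescale time by $\mu$ and space by $\sqrt\mu$ in the problem with path $\mu q$.
The result is the problem above with $\tilde\zeta=\sqrt\mu\,\zeta$ and $\tilde\Xi_0=h/\sqrt\mu$.
Equations (\ref{compare}) and (\ref{elastic}) therefore give
\begin{equation}
R_h(\mu q)\ge R_h(q)/\mu,\qquad R_0(\mu q)\ge R_0(q)\qquad(\mu\ge1).
\label{scaling}
\end{equation}

\emph{Proof of (a).}
Fix a partition into intervals of lengths $\ell_k$, and let $q$ take strictly increasing positive values $q_k$ on them.
By the Cole--Hopf representation, $\psi_h$ is smooth in these values.
Write $R_k=\Gamma(q_k)$.
By Eq.~(\ref{dpsi}), the Hessian of $-2\psi_h$ in the variables $\log q_k$ is the symmetric matrix
\begin{equation*}
M_{kl}=q_l\frac{\partial}{\partial q_l}(\ell_kq_kR_k).
\end{equation*}
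Increasing $q_l$ decreases $\zeta$, so $M_{kl}\le0$ for $l\ne k$.
The $k$th row sum is the derivative of $\ell_k\mu q_kR_k(\mu q)$ at $\mu=1$, which is nonnegative by Eq.~(\ref{scaling}).
Thus $M$ is diagonally dominant with nonnegative diagonal, and $\psi_h$ is concave in $\log q$.

Passing to a common partition and using continuity, we obtain, for all paths $q$ and all positive paths $q'$,
\begin{equation*}
\psi_h(q')\le\psi_h(q)-\frac12\int qR_h(q)\log\frac{q'}q .
\end{equation*}
This gives the upper bound in Eq.~(\ref{Gvalue}).
Equality follows by taking $q'=q+\epsilon$ and $\epsilon\downarrow0$.

\emph{Proof of (b).}
Let $u\ge1/2$. By Eq.~(\ref{dpsi}), replacing $q$ by $q(u)1_{[u,1)}$ can only increase $\psi_h$.
Hence, with $g$ standard Gaussian,
\begin{equation*}
\psi_h(q)\le\frac1u\log\E\big[e^{u\sqrt{q(u)}|g|}\big]-\frac{q(u)}2\le2\log2-\frac{(1-u)q(u)}2 .
\end{equation*}
Put $M(q)=\sup_u(1-u)q(u)$.
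Since $q$ is nondecreasing, we get $\psi_h(q)\le2\log2-M(q)/4$.

Let $\Psi(y)=G_h(y)+\frac12\int y\log y=\sup_{q>0}\{\psi_h(q)+\frac12\int y\log q\}$, with $y\le D$.
The choice $q=1$ gives $\Psi(y)\ge-1/2$, and $\int y\log q\le D(1+\log_+M(q))$.
Thus $\Psi$ is bounded, and the supremum may be restricted to $M(q)\le C(D)$.
For such $q$ and $0<\epsilon\le1$, we have $\psi_h(q+\epsilon)\ge\psi_h(q)-\epsilon/2$ and $\|\log(q+\epsilon)\|_2\le C+\log(1/\epsilon)$.
Using $q+\epsilon$ as a trial path for another path $y'\le D$ gives
\begin{equation*}
\Psi(y')\ge\Psi(y)-\epsilon/2-\big(C+\log(1/\epsilon)\big)\big(D\|y-y'\|_1\big)^{1/2}.
\end{equation*}
This proves the uniform continuity.

\emph{Proof of (c).}
For $h=0$, the symmetric matrix $\ell_kq_kq_l\,\partial R_k/\partial q_l$ has nonpositive off-diagonal entries, and its row sums are nonnegative by Eq.~(\ref{scaling}).
It is congruent to the Hessian of $-2\psi_0$ in $q$, so $\psi_0$ is concave.

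For the strict inequality, take $T=c$, $\tilde\zeta=\sqrt\mu\,\zeta$, $\tilde\Xi_0=0$, and $c_0\le s\le c$.
By Eq.~(\ref{V}), $V(t,\tilde\Xi_t)$ is a nonnegative supermartingale while $\tilde\Xi$ stays positive.
Therefore, for $2\le\xi\le3$,
\begin{equation*}
V(s,\xi)\ge\min_{1\le\xi'\le4}\big(\tanh(\sqrt\mu\,\xi')-\tanh\xi'\big)\;
\Pr\big[\tilde\Xi_t\in[1,4]\text{ on }[s,c]\,\big|\,\tilde\Xi_s=\xi\big].
\end{equation*}
The drift of $\tilde\Xi$ is bounded by $\sqrt\mu$.
By Girsanov's theorem and the Cauchy--Schwarz inequality, this probability and $\Pr[\tilde\Xi_s\in[2,3]]$ are bounded below by positive constants depending only on $\mu,c,c_0$.
The last term of Eq.~(\ref{compare}) is thus bounded below as required.

\end{document}
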